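\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The gap between $L^{1}$ and $L^{2}$ norms on Sidon sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that on Sidon ($B_2$) sets of integers the fourth moment alone separates the $L^1$ norm from the $L^2$ norm:
\[
\|X\|_1\le 1-\frac{\|X\|_4^4-1}{96}
\]
for every trigonometric polynomial $X$ with Sidon spectrum and $\|X\|_2=1$. We answer Bourgain's question on the $L^1$ norm of exponential sums affirmatively for Sidon sets with at least two elements, with the constant $95/96$. A second argument gives a non-explicit gap, depending on $g$, when each nonzero difference has at most $g$ representations. We also show that, for a fixed integer polynomial of degree at least three and $m$ large, the Weyl sum of length $m$ has $L^1$ norm at most $0.99\sqrt m$ for all weights of modulus at most one.
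\end{abstract}

\maketitle

\section{Introduction}

\subsection{Doing without the higher moment}

Let $X$ be a random variable with $\|X\|_2=1$. Ivanisvili and Stone \cite{IS} proved that $\|X\|_1$ stays away from $1$ provided that some moment of order $p>2$ stays away from $1$ and some moment of order $q>p$ stays bounded. For $p=4$ their inequality reads
\begin{equation}\label{IS}
\|X\|_1\le 1-C(q)\,\frac{(\|X\|_4^4-1)^{\frac{q-2}{q-4}}}{(\|X\|_q^q-1)^{\frac{2}{q-4}}},\qquad q>4 .
\end{equation}
For general random variables the denominator cannot be dropped, because a rare event can create the whole excess in the fourth moment. We ask when it can be dropped for exponential sums
\[
X=\sum_{s\in S}a_s\,e(s\theta),\qquad e(x)=e^{2\pi i x},\quad \theta\sim\mathrm{unif}[0,1],
\]
where $S\subset\Z$ is finite. We write $X_S$ for the sum with all $a_s=|S|^{-1/2}$.

The natural test case is a \emph{Sidon set}: a set in which $s_1+s_2=s_3+s_4$ forces $\{s_1,s_2\}=\{s_3,s_4\}$. Here the fourth moment is known exactly, $\|X\|_4^4=2-\sum|a_s|^4$, but the higher moments have no uniform bound. Indeed, there are Sidon sets of size $n$ in an interval of length $O(n^2)$. For these, the peak at $\theta=0$ gives $\|X_S\|_q^q\ge c(q)\, n^{q/2-2}$, and the gap in \eqref{IS} is only $O(1/n)$. Our main result says that the true gap is a constant.

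\begin{theorem}\label{main}
Let $S\subset\Z$ be a finite Sidon set, and let $X=\sum_{s\in S}a_s e(s\theta)$ have complex coefficients and $\|X\|_2=1$. Then
\[
\|X\|_1\le 1-\min\Big\{\frac1{96},\ \frac{\|X\|_4^4-1}{32}\Big\}.
\]
\end{theorem}

\begin{rem}
H\"older's inequality gives $\|X\|_1\ge\|X\|_4^{-2}$. Since $\|X\|_4^4\le 2$, for Sidon spectra we obtain
\[
\tfrac1{96}\,(\|X\|_4^4-1)\le 1-\|X\|_1\le\tfrac12\,(\|X\|_4^4-1).
\]
So the fourth moment determines the gap up to an absolute factor.
\end{rem}

\begin{rem}\label{singer}
The theorem is false in finite cyclic groups. Singer's perfect difference sets \cite{Si} are Sidon, and they have $|X_S|=\sqrt{1-1/|S|}$ at every nontrivial character. Our proof uses that the circle is connected. We show that a nearly unimodular $X$ cannot lie at a certain intermediate distance from one of its translates, whereas the translates move continuously and must pass through that distance.
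\end{rem}

\subsection{An application to Bourgain's question}

Bourgain \cite{Bo} asked whether there is an absolute $\varepsilon>0$ with
\begin{equation}\label{bou}
\|X_S\|_1\le 1-\varepsilon
\end{equation}
for all finite $S\subset \Z$ with $n=|S|\ge2$. He proved $\|X_S\|_1\le 1-c\log n/n$, and we know of no better published bound valid for all Sidon sets.

Sidon sets have been the standard source of examples with large $\|X_S\|_1$. Aistleitner \cite{Ai} obtained the limit $\sqrt\pi/2$ from lacunary sets. El Abdalaoui \cite{eA} proposed lifts of Singer sets to $\Z$ as counterexamples to \eqref{bou}. Recently Sanders \cite[Theorem 4.6]{Sa} showed that lifts of Ruzsa's Sidon sets have $\|X_S\|_1\ge 0.953\ldots-o(1)$. He also showed \cite[\S5]{Sa} that lifts to $\{1,\dots,N\}$ of sets close to perfect difference sets modulo $N$ cannot have $\|X_S\|_1\to1$.

Since $\|X_S\|_4^4-1=1-1/n\ge1/2$ for Sidon sets, Theorem \ref{main} covers all of them, whatever their density or origin.

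\begin{corollary}\label{sidon}
Every finite Sidon set $S\subset\Z$ with $|S|\ge 2$ satisfies $\|X_S\|_1\le 95/96$.
\end{corollary}

Thus the supremum of $\|X_S\|_1$ over these sets lies between $0.953$ and $0.99$.

The proof of Theorem \ref{main} relies on exact values of fourth moments, which are lost as soon as differences may repeat. A different argument handles repetitions. Put
\[
r(d)=\#\{(s,t)\in S^2:\ s-t=d\},
\]
so that $S$ is Sidon exactly when $r(d)\le1$ for all $d\neq0$.

\begin{theorem}\label{rep}
Let $k>4$ and $K\ge1$. There exists $\varepsilon=\varepsilon(k,K)>0$ such that \eqref{bou} holds for every finite $S\subset\Z$ with $|S|\ge2$ and
\begin{equation}\label{hyp}
\sum_{d\ne0}r(d)^k\le K|S|^2 .
\end{equation}
In particular, \eqref{bou} holds with $\varepsilon=\varepsilon(g)>0$ when $r(d)\le g$ for all $d\neq0$.
\end{theorem}

\begin{rem}
Condition \eqref{hyp} involves only the solutions of $s_1+s_2=s_3+s_4$. It holds for all Sidon sets, so it does not bound $\|X_S\|_q$ for any $q>4$. The proof uses compactness and gives no explicit $\varepsilon$. We do not decide the range $2\le k\le4$, where $k=2$ is the case of a bounded fourth moment, nor Bourgain's question for arbitrary sets.
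\end{rem}

\begin{rem}
Both theorems hold for $S\subset\Z^D$, with the same constants. To see this, apply them to the image of $S$ under $s\mapsto s_1+Ms_2+\dots+M^{D-1}s_D$ and let $M\to\infty$. For example, Theorem \ref{main} applies to the periodic Schr\"odinger waves $\sum a_je(jx+j^2t)$. Theorem \ref{rep}, with $g=2$, applies to any finite set of at least two lattice points on a strictly convex plane curve.
\end{rem}

\subsection{An application to Weyl sums}

Newman \cite{Ne} showed that unimodular weights $c_j$ can make the $L^1$ norm of $\sum_{j\le m}c_je(j\theta)$ as large as $(1-o(1))\sqrt m$. By the recent preprint \cite{OA}, even weights $\pm1$ can do this. In degree three and higher no weights can.

\begin{corollary}\label{weyl}
Let $P\in\Z[x]$ have degree at least $3$. There exists $m_0(P)$ such that
\[
\int_0^1\Big|\sum_{j=1}^m c_j\,e(P(j)\theta)\Big|\,d\theta\le 0.99\sqrt m
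\]
for all $m\ge m_0(P)$ and all complex $c_j$ with $|c_j|\le1$.
\end{corollary}

No sixth moment estimate is used, so the corollary includes the cubes.

\begin{rem}
Our results do not cover degree two, where the normalized fourth moment is unbounded. For the unweighted squares, which are the example treated in \cite{IS}, a constant gap can be read off from the non-degenerate limit law for theta sums of Jurkat and van Horne \cite{JvH}.
\end{rem}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Let $f$ and $g$ have spectrum in $S$. Expanding and using the Sidon property gives the standard identity
\begin{equation}\label{four}
\E|f|^2|g|^2=\|f\|_2^2\|g\|_2^2+|\E f\bar g|^2-\sum_{s}|\hat f(s)|^2|\hat g(s)|^2 .
\end{equation}
Set
\[
\varepsilon=1-\|X\|_1,\qquad \kappa=\sum|a_s|^4=2-\|X\|_4^4,\qquad x=\min\Big\{\frac16,\frac{1-\kappa}2\Big\}.
\]
We have to show that $\varepsilon\ge x/16$.

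The function $\varphi(t)=\sum|a_s|^2e(st)$ is continuous, with $\varphi(0)=1$ and $\int_0^1|\varphi|^2=\kappa$. Hence $|\varphi|$ takes every value in $[\sqrt\kappa,1]$. Since $x\le (1-\kappa)/2\le1-\sqrt\kappa$, there is $t$ with $|\varphi(t)|=1-x$. Define
\[
U(\theta)=X(\theta),\qquad V(\theta)=\zeta X(\theta+t),\qquad H=U-V,
\]
where $|\zeta|=1$ is chosen so that $\E U\bar V=1-x$. Then $\E|H|^2=2x$, $\E H\bar U=x$ and $\E H\bar V=-x$. The coefficients of $U$ and $V$ have the same moduli, so \eqref{four} gives
\begin{align}
\E(|U|^2-|V|^2)^2&=2-2(1-x)^2=4x-2x^2,\label{m1}\\
\E|H|^2(|U|^2+|V|^2-2)&\le 2x^2,\label{m2}\\
\E|H|^4&\le 8x^2.\label{m3}
\end{align}
We also have $\E(|U|-1)^2=\E(|V|-1)^2=2\varepsilon$.

Formula \eqref{m1} is a case of an identity of Christ, Pineau and Taylor \cite[(21)]{CPT}. To pass from it to a lower bound for $\||U|-|V|\|_2$, they assume an $L^q$ bound with $q>4$. We use \eqref{m2} instead, through the following pointwise inequality.

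\begin{lem}\label{point}
For all $u,v\in\mathbb{C}$ and $h\in\R$,
\begin{align*}
(|u|^2-|v|^2)^2\le{}& 2(4+h)\big[(|u|-1)^2+(|v|-1)^2\big]\\
&+2(|u-v|^2-h)(|u|^2+|v|^2-2)+(|u-v|^2-h)^2+\frac{h^2}2 .
\end{align*}
\end{lem}

\begin{proof}
Put $z=|u|+|v|-2$, $w=(|u|-|v|)^2$ and $y=|u-v|^2-w$. Then $w\ge0$, and $y\ge0$ by the triangle inequality. The left side equals $w(z+2)^2$, and the right side equals
\[
(4+h)(z^2+w)+(y+w-h)(z^2+4z+w)+(y+w-h)^2+\frac{h^2}2 .
\]
The right side minus the left side is therefore
\[
(y-h+2z)^2+y(z^2+3w)+\tfrac12(2w-h)^2\ge0 .\qedhere
\]
\end{proof}

Apply the lemma to $U,V$ and take expectations. Since $\E(|U|^2+|V|^2-2)=0$, relations \eqref{m1}--\eqref{m3} give
\[
4x-2x^2\le 8(4+h)\varepsilon+4x^2+(8x^2-4hx+h^2)+\frac{h^2}{2}.
\]
With $h=4x/3$ this becomes $\frac{32}{3}(3+x)\varepsilon\ge 4x-\frac{34}3x^2$. As $x\le 1/6$, we conclude that
\[
\varepsilon\ge\frac{x}{16}\cdot\frac{6-17x}{3+x}\ge\frac x{16}.
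\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{rep}}

Suppose that the theorem fails. Then there are sets $S=S^{(\nu)}$ of size $n=n_\nu\ge2$ that satisfy \eqref{hyp} and have $\|X_S\|_1\to1$. We suppress the index $\nu$, and all limits are as $\nu\to\infty$ unless stated otherwise. We have
\[
\big\||X_S|^2-1\big\|_1\le2\big\||X_S|-1\big\|_2\to0 .
\]
The function $|X_S|^2-1$ has a Fourier coefficient of size at least $1/n$, so $n\to\infty$.

The plan is to cut $X_S$ into as many pieces with asymptotically disjoint supports as possible, and then to cut one of them again.

\smallskip
\emph{Step 1: a maximal splitting.}
For $A\subset S$ let $Z_A=n^{-1/2}\sum_{s\in A}e(s\theta)$. We say that a polynomial $Z$ is \emph{carried by} $A$ if its coefficients vanish outside $A$ and have modulus at most $n^{-1/2}$.

Put $\omega=\frac{k-2}{k-1}\in(\frac23,1)$. Condition \eqref{hyp} says that $\sum_{s\ne t}r(s-t)^{k-1}\le Kn^2$, where $s,t$ range over $S$. Let $Z$ be carried by $A$, and let $F$ be a trigonometric polynomial with
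\begin{equation}\label{coef}
\hat F(0)=0,\qquad |\hat F(d)|\le r(d)/n\quad\text{for all } d.
\end{equation}
By H\"older's inequality,
\begin{equation}\label{corr}
\big|\E|Z|^2F\big|\le\frac1{n^2}\sum_{s,t\in A,\ s\ne t}r(s-t)\le K\Big(\frac{|A|}n\Big)^{2\omega}.
\end{equation}
Taking $F=|Z|^2-\|Z\|_2^2$ gives
\begin{equation}\label{L4}
\|Z\|_4^4\le 2K(|A|/n)^{2\omega}.
\end{equation}

A \emph{splitting into $\ell$ parts} consists of a subsequence and partitions $S=S_1\cup\dots\cup S_\ell$ along it such that, with $Z_i=Z_{S_i}$,
\[
|S_i|/n\to\beta_i>0,\qquad Z_iZ_j\to0\ \text{in measure for } i\ne j .
\]
The trivial partition is a splitting. Given a splitting, put
\[
F=\sum_{i=1}^\ell|Z_i|^2-1=|X_S|^2-1-\sum_{i\ne j}Z_i\bar Z_j .
\]
Then $F\to0$ in measure. By \eqref{L4} it is bounded in $L^2$, so $\|F\|_1\to0$. Also $F$ satisfies \eqref{coef}, all its coefficients are nonnegative, and $\hat F(s-t)\ge1/n$ for distinct $s,t$ in the same part. Moreover,
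\begin{equation}\label{idem}
|Z_i|^2-|Z_i|^4=\sum_{j\ne i}|Z_iZ_j|^2-|Z_i|^2F\to0\quad\text{in measure}.
\end{equation}
The left side is at most $1$, so $\limsup\E(|Z_i|^2-|Z_i|^4)\le0$. With \eqref{L4} this gives $\beta_i\le2K\beta_i^{2\omega}$, and hence
\[
\beta_i\ge\beta:=(2K)^{-3}.
\]
Thus $\ell\le1/\beta$. From now on we fix a splitting for which $\ell$ is maximal.

\smallskip
\emph{Step 2: the mass on high peaks.}
For a sequence $G$ bounded in $L^2$, define
\[
[G]=\lim_{M\to\infty}\limsup_{\nu\to\infty}\big\|(|G|-M)_+\big\|_2 .
\]
This quantity is homogeneous, and $|G|\le|G'|+|G''|$ implies $[G]\le[G']+[G'']$. It is at most $\limsup\|G\|_2$, and it vanishes if $G$ is bounded in $L^4$.

\begin{lem}\label{peak}
Let $G,H$ be sequences bounded in $L^2$, and let $\sigma$ be a sequence of complex measures on the circle of total variation at most $B$.
\begin{itemize}
\item[(1)] $[\sigma*G]\le B[G]$.
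\item[(2)] If $\|G\|_1\to0$, then $\limsup|\E G\bar H|\le[G][H]$.
\item[(3)] If $Z$ is carried by sets $A$ with $\limsup|A|/n\le\alpha$, then
\[
[Z\cdot(\sigma*Z_j)]\le B\sqrt K\,\alpha^\omega\quad\text{for every } j.
\]
\end{itemize}
\end{lem}

\begin{proof}
Write $G=G'+G''$ with $|G'|=\min\{|G|,M\}$ and $|G''|=(|G|-M)_+$, and decompose $H$ in the same way.

Part (1) follows from $|\sigma*G'|\le BM$ and $\|\sigma*G''\|_2\le B\|G''\|_2$.

For (2), both $|\E G\bar H'|$ and $\|G'\|_2^2$ are at most $M\|G\|_1$, which tends to $0$. Hence $|\E G\bar H|\le\|G''\|_2\|H''\|_2+o(1)$, and we let $M\to\infty$.

For (3), take probability measures $\rho$ with $|\sigma|\le B\rho$, and put $\tilde F=\rho*F$. Then $\tilde F$ satisfies \eqref{coef}, $\tilde F\ge-1$, and $\|\tilde F\|_1\to0$. In particular its negative part satisfies $\|\tilde F_-\|_2\to0$. By Cauchy--Schwarz,
\[
|\sigma*Z_j|^2\le B^2\rho*|Z_j|^2\le B^2(1+\tilde F),
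\]
and so
\[
|Z\cdot(\sigma*Z_j)|\le B|Z|+B|Z|\,\tilde F_+^{1/2}.
\]
Here $[Z]=0$ by \eqref{L4}. Finally, \eqref{corr} and \eqref{L4} give
\[
\E|Z|^2\tilde F_+=\E|Z|^2\tilde F+\E|Z|^2\tilde F_-\le K\alpha^{2\omega}+o(1).\qedhere
\]
\end{proof}

\emph{Step 3: the parts have very light tails.}
Let $\gamma\in(0,\beta/2)$ be a constant to be chosen below. Let $R$ be the least nonnegative integer for which there are integers $c_1,\dots,c_\ell$ with
\begin{equation}\label{scale}
\sum_{i=1}^\ell\#\{s\in S_i:\ |s-c_i|>R\}\le\gamma n,
\end{equation}
and fix such $c_i$. Since $\ell(2R+1)\ge(1-\gamma)n$, we have $R\to\infty$. Let $\mu_{i,\nu}$ be the measure that gives mass $1/n$ to each point $(s-c_i)/R$ with $s\in S_i$, and put
\[
\tau(\lambda)=\limsup\sum_{i=1}^\ell\mu_{i,\nu}\{\xi:|\xi|>\lambda\}.
\]
The function $\tau$ is nonincreasing and $\tau(1)\le\gamma$. Because $k>4$, we can fix $\delta>0$ and $L$, depending only on $k$, with
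\[
2(1+\delta)^2<L<k-2 .
\]

\begin{lem}\label{tail}
There is $C=C(k,K)\ge1$, independent of $\gamma$, such that
\[
\tau\big(2(1+\delta)^2\lambda+1\big)\le C\,\tau(\lambda)^{k-2}\quad\text{for all }\lambda\ge1 .
\]
\end{lem}

\begin{proof}
We use kernels of de la Vall\'ee Poussin type. There is $B=B(\delta)$ such that for all $c\in\Z$ and $T>0$ some trigonometric polynomial $V_{c,T}$ has $\|V_{c,T}\|_1\le B$ and coefficients in $[0,1]$, equal to $1$ for $|s-c|\le T$ and to $0$ for $|s-c|\ge(1+\delta)T$. One obtains it by periodizing the inverse Fourier transform of a dilated smooth bump. Put
\[
b_j=V_{c_j,\lambda R}*Z_j,\qquad W=V_{0,\,2(1+\delta)\lambda R},\qquad G=F-W*F .
\]
Then $\|G\|_1\to0$. Convolution with $W$ fixes the constants and each $|b_j|^2$. Therefore $G=\Phi-W*\Phi$, where
\[
\Phi=\sum_j(|Z_j|^2-|b_j|^2),\qquad |\Phi|\le\sum_j|Z_j-b_j|\,(|Z_j|+|b_j|).
\]
The polynomial $Z_j-b_j$ is carried by $\{s\in S_j:|s-c_j|>\lambda R\}$. Parts (1) and (3) of Lemma \ref{peak} thus give
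\begin{equation}\label{Gpeak}
[G]\le \ell\,(1+B)^2\sqrt K\,\tau(\lambda)^\omega .
\end{equation}

Now fix $i$, and let
\[
A=\{s\in S_i:\ |s-c_i|>(2(1+\delta)^2\lambda+1)R\},\qquad \alpha=\limsup|A|/n .
\]
Put $H=Z_A\bar Z_i$. Part (3) of Lemma \ref{peak} gives $[H]\le\sqrt K\alpha^\omega$.

All coefficients $\hat G=(1-\hat W)\hat F$ are nonnegative. If $s\in A$, $t\in S_i$ and $|t-c_i|\le R$, then $\hat W(s-t)=0$, and so $\hat G(s-t)\ge1/n$. By \eqref{scale}, for large $\nu$ there are at least $\beta n/2$ such $t$. Hence
\[
\E G\bar H=\frac1n\sum_{s\in A}\sum_{t\in S_i}\hat G(s-t)\ge\frac\beta2\cdot\frac{|A|}n .
\]
Part (2) of Lemma \ref{peak} and \eqref{Gpeak} now yield
\[
\alpha\le 2\beta^{-2}(1+B)^2K\,\tau(\lambda)^\omega\alpha^\omega .
\]
Since $\omega/(1-\omega)=k-2$, the lemma follows on solving for $\alpha$ and summing over $i$.
\end{proof}

Choose $\gamma=\min\{\beta/4,\,1/(3C)\}$. Take $\lambda_0\ge1$ such that $2(1+\delta)^2\lambda+1\le L\lambda$ for $\lambda\ge\lambda_0$. The numbers $u_j=C\tau(L^j\lambda_0)$ satisfy $u_0\le1/3$, and Lemma \ref{tail} gives $u_{j+1}\le u_j^{k-2}$. Hence $u_j\le\exp(-(k-2)^j)$. It follows that, for some $c>0$,
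\begin{equation}\label{decay}
\tau(\lambda)\le\exp(-c\lambda^b)\quad\text{for }\lambda\ge\lambda_0,\qquad b=\frac{\log(k-2)}{\log L}>1 .
\end{equation}

In particular the measures $\mu_{i,\nu}$ are tight. After passing to a subsequence, they converge weakly to measures $\mu_i$ on $\R$ of mass $\beta_i$. Fix $a\in(1,b)$. By \eqref{decay},
\begin{equation}\label{expmom}
\int\exp(|\xi|^a)\,d\mu_i(\xi)<\infty .
\end{equation}

\smallskip
\emph{Step 4: one more cut.}
If every $\mu_i$ were a point mass, then for large $\nu$ condition \eqref{scale} would hold with $\lfloor R/2\rfloor$ in place of $R$ and with new centers. This contradicts the minimality of $R$. So we may assume that $\mu_1$ is not a point mass.

Choose $\xi_0$ that is not an atom of $\mu_1$ and has positive $\mu_1$-mass on both sides. Put
\[
S'=\{s\in S_1:\ s-c_1<\xi_0R\},\qquad S''=S_1\setminus S'.
\]
Both $|S'|/n$ and $|S''|/n$ have positive limits.

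The next lemma rests on the principle that a flat polynomial looks locally like a single exponential. For ultraflat polynomials this is familiar from the work on Saffari's phase problem; see \cite{Er}.

\begin{lem}\label{cut}
$Z_{S'}Z_{S''}\to0$ in measure.
\end{lem}

\begin{proof}
By \eqref{expmom} and a diagonal argument, there are $\Lambda=\Lambda_\nu\to\infty$ such that
\begin{equation}\label{trunc}
\int_{|\xi|\le\Lambda}\exp(|\xi|^a)\,d\mu_{1,\nu}(\xi)=O(1).
\end{equation}
Let
\[
Y(\theta)=n^{-1/2}\sum_{s\in S_1,\ |s-c_1|\le\Lambda R}e((s-c_1)\theta),\qquad y_\theta(z)=Y(\theta+z/R),\quad z\in\mathbb{C}.
\]
By \eqref{decay}, $\|Y-e(-c_1\theta)Z_1\|_2\to0$. So \eqref{idem} gives $|Y|^2-|Y|^4\to0$ in measure.

For $\chi\in C_c^\infty(\R)$ put $\hat\chi(x)=\int\chi(\xi)e(-x\xi)\,d\xi$ and
\[
Y_\chi(\theta)=\sum_d\chi(d/R)\hat Y(d)e(d\theta)=\int_\R y_\theta(x)\hat\chi(x)\,dx .
\]
Let $\chi'$ and $\chi''$ be such functions, supported in $(-\infty,\xi_0)$ and $(\xi_0,\infty)$ respectively. Then
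\[
\|Y_{\chi'}-e(-c_1\theta)Z_{S'}\|_2^2\to\int|\chi'-\mathbf 1_{(-\infty,\xi_0)}|^2\,d\mu_1,
\]
and similarly for $\chi''$ and $S''$. Both limits can be made arbitrarily small. It is therefore enough to prove that $Y_{\chi'}Y_{\chi''}\to0$ in measure for each such pair.

Suppose not. Then there is $\eta>0$ such that, along a subsequence, $|Y_{\chi'}Y_{\chi''}|\ge\eta$ on a set of measure at least $\eta$. Let $a'=a/(a-1)$. By Parseval's identity, Young's inequality and \eqref{trunc},
\[
\E|y_\theta(z)|^2=\int_{|\xi|\le\Lambda}\exp(-4\pi\xi\operatorname{Im}z)\,d\mu_{1,\nu}(\xi)\le C_1\exp(C_1|z|^{a'}),
\]
with $C_1$ independent of $\nu$ and $z$. Likewise $\E|y_\theta(x)|^2$ and $\E|y_\theta'(x)|^2$ are bounded uniformly in $\nu$ and in real $x$. Define
\begin{align*}
I(\theta)&=\int_{\mathbb{C}}|y_\theta(z)|^2\exp(-|z|^{a'+1})\,d^2z+\int_\R\frac{|y_\theta(x)|^2+|y'_\theta(x)|^2}{1+x^2}\,dx,\\
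J(\theta)&=\int_\R\min\big\{1,\big||y_\theta(x)|^2-|y_\theta(x)|^4\big|\big\}\frac{dx}{1+x^2}.
\end{align*}
Then $\E I=O(1)$ and $\E J\to0$. By Markov's inequality we can choose points $\theta_\nu$ with
\begin{equation}\label{good}
|Y_{\chi'}(\theta_\nu)Y_{\chi''}(\theta_\nu)|\ge\eta,\qquad I(\theta_\nu)=O(1),\qquad J(\theta_\nu)\to0 .
\end{equation}

The mean value inequality on unit discs gives $|y_{\theta_\nu}(z)|^2\le C_2\exp((|z|+1)^{a'+1})$. By Montel's theorem, a subsequence of $y_{\theta_\nu}$ converges locally uniformly to an entire function $y$ of finite order. By Fatou's lemma, $|y|\in\{0,1\}$ on $\R$ and
\begin{equation}\label{deriv}
\int_\R\frac{|y'(x)|^2}{1+x^2}\,dx<\infty .
\end{equation}

By continuity, either $y\equiv0$ or $|y|=1$ on $\R$. In the second case $y(z)\overline{y(\bar z)}\equiv1$, so $y$ has no zeros. Hadamard's theorem then gives $y=\exp(iQ)$ for a real polynomial $Q$, and \eqref{deriv} forces $\deg Q\le1$. In both cases $y(x)=\zeta\,e(\xi x)$ for some $\zeta\in\mathbb{C}$ and $\xi\in\R$.

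The functions $y_{\theta_\nu}$ are bounded in $L^2(dx/(1+x^2))$, and $\hat\chi$ decays rapidly. So $Y_\chi(\theta_\nu)\to\int y\hat\chi=\zeta\chi(\xi)$ for every $\chi\in C_c^\infty(\R)$. Therefore
\[
Y_{\chi'}(\theta_\nu)Y_{\chi''}(\theta_\nu)\to\zeta^2\chi'(\xi)\chi''(\xi)=0,
\]
which contradicts \eqref{good}.
\end{proof}

Finally, $|Z_{S'}|^2+|Z_{S''}|^2\le|Z_1|^2+2|Z_{S'}Z_{S''}|$. By Lemma \ref{cut}, for $j\ge2$ the products $Z_{S'}Z_j$ and $Z_{S''}Z_j$ also tend to $0$ in measure. So $S',S'',S_2,\dots,S_\ell$ is a splitting into $\ell+1$ parts, contrary to the maximality of $\ell$. This proves the first assertion of the theorem.

If $r(d)\le g$ for all $d\ne0$, then \eqref{hyp} holds with $k=5$ and $K=g^4$. This proves the second assertion. \qed

\subsection{Proof of Corollary \ref{weyl}}

We use the following result, completed by Browning after work of Hooley, Wooley, and Browning and Heath-Brown; see \cite[(1.3) and Theorem 1.3]{Br}. If $P\in\Z[x]$ has degree at least $3$, then the equation
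\[
P(j_1)+P(j_2)=P(j_3)+P(j_4)
\]
has $o(m^2)$ solutions in $\{1,\dots,m\}$ with $\{j_1,j_2\}\ne\{j_3,j_4\}$.

By convexity we may assume that $|c_j|=1$ for all $j$. Choose $j_0$ such that $P$ is injective on the integers $j>j_0$. Put $n=m-j_0$ and
\[
X=n^{-1/2}\sum_{j_0<j\le m}c_j\,e(P(j)\theta).
\]
Let $f,g$ have spectrum in $\{P(j):j_0<j\le m\}$ and coefficients of modulus at most $2n^{-1/2}$. By the quoted result, \eqref{four} holds for $f,g$ up to an error $o(1)$ as $m\to\infty$, uniformly in the coefficients.

Now repeat the proof of Theorem \ref{main} with $\kappa=1/n$ and $x=1/6$. The polynomials $U,V,H$ are of the above form, so \eqref{m1}--\eqref{m3} hold up to $o(1)$. Hence $\|X\|_1\le95/96+o(1)$, uniformly in the $c_j$. The integral in the corollary is at most $\sqrt n\,\|X\|_1+j_0$. Since $95/96<0.99$, this is at most $0.99\sqrt m$ for large $m$. \qed

\end{document}
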